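# One Induction Is Enough for the Linear Convergence of ALISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic LISTA (ALISTA) is an unfolded thresholding network for sparse recovery whose weight matrix is computed from the dictionary instead of being learned. It rests on a theorem of (Liu et al., 2019): with these weights, the network makes no false positives and converges linearly. We prove that theorem, with the same thresholds, stepsizes, sparsity range and rate, by one induction on one entrywise inequality. The proof also lowers the constant in the error bound from $sB$ to $\sqrt{s}B$, which is sharp. We then give short proofs of the two companion theorems, the lower bound on the recovery error and the reduction of the convolutional weight problem to a small circular one.

## 1 Introduction

In sparse recovery, one seeks a vector $\mathbf x^*\in\mathbb R^M$ with few nonzero entries from the measurements

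$$\mathbf b=\mathbf D\mathbf x^*,\tag{1}$$

where the dictionary $\mathbf D\in\mathbb R^{N\times M}$ has columns of unit $\ell_2$ norm. The iterative shrinkage thresholding algorithm (ISTA) alternates a gradient step with the entrywise map

$$\eta_\theta(t)=\operatorname{sign}(t)\max(0,|t|-\theta).$$

Learned ISTA, or LISTA (Gregor & LeCun, 2010), treats each iteration as a trainable layer. In the coupled form of (Chen et al., 2018), the layers are

$$\mathbf x^{(k+1)}=\eta_{\theta^{(k)}}\Big(\mathbf x^{(k)}-(\mathbf W^{(k)})^T(\mathbf D\mathbf x^{(k)}-\mathbf b)\Big),\qquad \mathbf x^{(0)}=\mathbf 0.\tag{2}$$

We write $\mathbf x^{(k)}(\mathbf x^*)$ when the dependence on the signal matters.

The main theorem of (Liu et al., 2019), their Theorem 1, shows that the matrices $\mathbf W^{(k)}$ need no training. Scalar multiples of one matrix of minimal coherence with $\mathbf D$ already give linear convergence. Our purpose is to simplify its proof.

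### 1.1 Related Work

(Chen et al., 2018) proved linear convergence of (2) for unit stepsizes, and (Liu et al., 2019) extended the argument to variable ones. Both proofs have two stages. A first induction excludes false positives. Entrywise estimates are then summed over the support and maximized over all signals, which gives a recursion for the worst-case $\ell_1$ error. (Behrens et al., 2021) retraced these stages to motivate adaptive thresholds. A recent exposition of the theory is (Melnyk & Neumayer, 2026).

A second line of work uses other threshold rules. (Maleki, 2009; Wang et al., 2014) gave coherence guarantees for thresholds computed from the current iterate. The closest argument to ours is that of (Jiao et al., 2017), who propagated the support and the $\ell_\infty$ error together. **That idea, and the split into two cases that implements it, are taken from their work.** They treated $\mathbf W=\mathbf D$, unit stepsizes and prescribed geometric thresholds, under the condition $2s\mu<1$ on the mutual coherence $\mu$. (Zarka et al., 2020; Aberdam et al., 2020) obtained similar $\ell_\infty$ bounds with an auxiliary weight matrix. These results allow noise, but they do not cover the thresholds, stepsizes or rate of the ALISTA theorem.

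For the two companion theorems, we know only the original proofs. Analytic weights for circulant matrices were also studied in (Hauffen et al., 2022).

### 1.2 Motivation and Contributions

The ALISTA thresholds have no prescribed values. Each is defined through the worst $\ell_1$ error of the preceding layers over a whole class of signals, which suggests that a proof must follow that error. Moreover, the $\ell_\infty$ argument of (Jiao et al., 2017) takes the threshold to be *at least* $\mu s$ times the bound on the $\ell_\infty$ error, whereas the ALISTA thresholds obey the opposite inequality.

We observe that the opposite inequality is the one that is needed. Off the support, the threshold is large enough by its definition. On the support, it only has to be small enough, and an entrywise induction hypothesis, assumed for all signals at once, guarantees this. The separate support lemma, the subgradient calculation, the double sum and the recursion for the supremum then disappear. The original proof was already elementary; what remains of it is one induction with two one-line cases. This is the simplest proof of the full statement known to us, and it gives the exact constant.

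We also shorten the proofs of the other two theorems of (Liu et al., 2019), keeping their numbering. None of our proofs invokes a result from that paper or from the other works above.

## 2 Analytic LISTA: Bounding the Error Entry by Entry

This section states the upper and lower bounds for (2). Complete proofs are in the appendices. Throughout, $\mathbb S=\operatorname{support}(\mathbf x^*)$, and $\mathbf 1_{\mathbb S}$ is its indicator vector.

### 2.1 Recovery Error Upper Bound

**Assumption 1.** The measurements are given by (1), and for some $B>0$ and $s\ge2$,

$$\mathbf x^*\in\mathcal X(B,s)=\{\mathbf x:\ \|\mathbf x\|_\infty\le B,\ \|\mathbf x\|_0\le s\}.$$

**Definition 1.** The generalized mutual coherence of $\mathbf D$ is

$$\tilde\mu=\inf_{\mathbf W\in\mathbb R^{N\times M}:\ (\mathbf W^T\mathbf D)_{ii}=1\ \forall i}\ \ \max_{i\ne j}\big|(\mathbf W^T\mathbf D)_{ij}\big|,\tag{3}$$

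and $\mathcal W(\mathbf D)$ is the set of matrices that attain the infimum.

The absolute value in (3) is missing from the printed definition in (Liu et al., 2019). Their proof uses it, and it is necessary (Appendix A.2).

**Theorem 1** (Recovery error upper bound). *Let Assumption 1 hold with $s<(1+1/\tilde\mu)/2$. Choose any $\mathbf W\in\mathcal W(\mathbf D)$ and any stepsizes $\gamma^{(k)}\in\big(0,\frac{2}{2\tilde\mu s-\tilde\mu+1}\big)$, and run (2) with*

$$\mathbf W^{(k)}=\gamma^{(k)}\mathbf W,\qquad \theta^{(k)}=\gamma^{(k)}\tilde\mu\sup_{\mathbf x^*\in\mathcal X(B,s)}\|\mathbf x^{(k)}(\mathbf x^*)-\mathbf x^*\|_1.\tag{4}$$

*Put*

$$\rho^{(k)}=(2s-1)\tilde\mu\gamma^{(k)}+|1-\gamma^{(k)}|,\qquad r^{(k)}=B\prod_{\tau=0}^{k-1}\rho^{(\tau)}.$$

*Then $c^{(k)}=-\log\rho^{(k)}$ is positive, and for all $\mathbf x^*\in\mathcal X(B,s)$, all $k\ge0$ and all $i$,*

$$|x_i^{(k)}-x_i^*|\le r^{(k)}\,\mathbf 1_{\mathbb S}(i).\tag{5}$$

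*In particular,*

$$\operatorname{support}(\mathbf x^{(k)})\subset\mathbb S,\qquad \|\mathbf x^{(k)}-\mathbf x^*\|_2\le\sqrt s\,B\exp\Big(-\sum_{\tau=0}^{k-1}c^{(\tau)}\Big).\tag{6}$$

The theorem of (Liu et al., 2019) is (6) with the larger constant $sB$. Inequality (5) contains both of its conclusions and serves as its own induction hypothesis. The proof also shows the following.

- The matrix $\mathbf W$ need not be a minimizer. Any matrix feasible for (3) works, with $\tilde\mu$ replaced by its own coherence with $\mathbf D$.
- The supremum in (4) need not be computed. The explicit thresholds $\theta^{(k)}=\gamma^{(k)}\tilde\mu s\,r^{(k)}$ give the same bounds.

The bound (6) is attained.

**Proposition 1** (Sharpness). *Let the columns of $\mathbf D$ be the $N+1$ unit vertices of a regular simplex centered at the origin of $\mathbb R^N$. Then $\tilde\mu=1/N$ and $\mathbf D\in\mathcal W(\mathbf D)$. In Theorem 1, take $\mathbf W=\mathbf D$, any $\gamma^{(k)}\in(0,1]$, and $\mathbf x^*=B\mathbf 1_{\mathbb S}$ with $|\mathbb S|=s$. Then the inequalities in (5) and (6) are equalities for every $k$.*

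### 2.2 Recovery Error Lower Bound

The second theorem says that training the matrices cannot improve the order of convergence.

**Assumption 2.** The measurements are given by (1). The support $\mathbb S$ is random with $2\le|\mathbb S|\le s$. Given $\mathbb S$, the vector $\mathbf x^*_{\mathbb S}$ is uniform on $[-B,B]^{\mathbb S}$.

The original assumption also makes $\mathbb S$ uniform, which we do not need.

**Definition 2.** For $\bar\sigma>0$, let $\mathcal T$ be the set of parameter sequences $\{\mathbf W^{(k)},\theta^{(k)}\}_{k\ge0}$ such that, for every $k$:

1. $\sigma_{\min}\big(\mathbf I-(\mathbf W^{(k)}_{:,\mathbb S})^T\mathbf D_{:,\mathbb S}\big)\ge\bar\sigma$ for every index set $\mathbb S$ with $2\le|\mathbb S|\le s$;
2. $\operatorname{support}(\mathbf x^{(k)}(\mathbf x^*))\subset\operatorname{support}(\mathbf x^*)$ for every $\mathbf x^*\in\mathcal X(B,s)$.

**Theorem 2** (Recovery error lower bound). *Let Assumption 2 hold, fix parameters in $\mathcal T$, and suppose that $\bar c=s\log3-\log\bar\sigma\ge0$. For each $k\ge1$ and $\epsilon>0$,*

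$$\|\mathbf x^{(k)}-\mathbf x^*\|_2\ge\epsilon\|\mathbf x^*\|_2\exp(-\bar ck)\tag{7}$$

*with probability at least $1-\epsilon s^{3/2}$.*

The probability in (Liu et al., 2019) is $1-\epsilon s^{3/2}-\epsilon^2$. The condition $\bar c\ge0$ is tacit there and cannot be dropped. Indeed, very large thresholds make every output zero, and if $\bar c<0$, then (7) fails for any fixed $\epsilon$ once $k$ is large.

Our proof keeps two ideas of the original: inverting affine layers and counting sign patterns. It replaces the recursive construction of exceptional sets by a single index, *the last layer whose output misses an entry of the support*. At that layer, one entry of the error equals $-x_i^*$, which is uniformly distributed. All later layers are affine once their signs are fixed.

### 2.3 Fewer Steps to Check

Table 1: Ingredients of the proofs, including that of Theorem 3 below.

| | (Liu et al., 2019) | This paper |
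|---|---|---|
| Theorem 1 | Support induction, subgradient inclusion, double sum, recursion for a supremum, second induction | One induction on (5) |
| Theorem 2 | Two recursive families of sets, explicit bias vectors, union bound, separate estimate at layer $0$ | The last zero entry, union bound |
| Theorem 3 | Four lemmas on indices and boundary rows, epigraphical convergence | A trace identity, the formula for a quadratic minimizer |

## 3 Convolutional Analytic LISTA

Let $\mathbf d_1,\dots,\mathbf d_M$ be nonzero $D\times D$ filters, regarded as functions on $\mathbb Z^2$ that vanish outside $\{0,\dots,D-1\}^2$. For $N\times N$ images with $N\ge D$, they define two dictionaries. In both, rows are indexed by pixels $p\in\{0,\dots,N-1\}^2$ and columns by pairs $(u,m)$.

- $\mathbf D^N_{\rm conv}$ has entries $\mathbf d_m(u-p)$, where $u\in\{0,\dots,N+D-2\}^2$.
- $\mathbf D^N_{\rm cir}$ has entries $\mathbf d_m((u-p)\bmod N)$, where $u\in\{0,\dots,N-1\}^2$. Its $m$-th square block is $\mathbf D^N_{{\rm cir},m}$.

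Filters $\mathbf w=(\mathbf w_1,\dots,\mathbf w_M)\in\mathbb R^{D^2M}$ define $\mathbf W^N_{\rm conv}$ and $\mathbf W^N_{\rm cir}$ in the same way. For $\bullet\in\{{\rm conv},{\rm cir}\}$, the analytic weights are the elements of

$$\mathcal W^N_\bullet=\operatorname*{arg\,min}_{\mathbf w:\ \mathbf w_m\cdot\mathbf d_m=1\ \forall m}\big\|(\mathbf W^N_\bullet)^T\mathbf D^N_\bullet\big\|_F^2.\tag{8}$$

**Theorem 3.** *The sets in (8) have the following properties.*

1. *$\mathcal W^N_{\rm cir}=\mathcal W^{2D-1}_{\rm cir}$ for every $N\ge2D-1$.*
2. *If some block $\mathbf D^{2D-1}_{{\rm cir},m}$ is nonsingular, then $\mathcal W^{2D-1}_{\rm cir}$ is a single point. For large $N$, the set $\mathcal W^N_{\rm conv}$ is also a single point, at distance $O(1/N)$ from it.*

The original statement asserts the convergence in Conclusion 2 without a rate. Both conclusions follow from comparing the rows of the matrices instead of their columns. Every row contains complete copies of the filters, so no boundary cases arise.

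## 4 Conclusions and Future Work

The convergence theorem for ALISTA reduces to one fact: the error lies in a cube on the true support, and each layer shrinks that cube by the factor $\rho^{(k)}$. For stepsizes at most $1$, a simplex dictionary keeps the error at a corner of the cube, so the bound is exact. We have not determined the exact worst case for stepsizes above $1$, or the best exponent in Theorem 2.

## A Proof of Theorem 1

### A.1 The Induction

*Proof of Theorem 1.* We prove (5) by induction on $k$, for all signals at once. For $k=0$ it holds because $\|\mathbf x^*\|_\infty\le B$.

Assume (5) at layer $k$. Drop the superscript from $\gamma,\theta,r$, fix a signal, and put $\mathbf e=\mathbf x^{(k)}-\mathbf x^*$. Every signal has $\ell_1$ error at most $sr$, so (4) gives

$$\gamma\tilde\mu\|\mathbf e\|_1\le\theta\le\gamma\tilde\mu sr.\tag{9}$$

The next output is $\mathbf x^{(k+1)}=\eta_\theta(\mathbf x^*+\mathbf z)$, where $\mathbf z=(\mathbf I-\gamma\mathbf W^T\mathbf D)\mathbf e$. This matrix has diagonal entries $1-\gamma$, and its other entries have modulus at most $\gamma\tilde\mu$.

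- If $i\notin\mathbb S$, then $x_i^*=e_i=0$. Hence $|x_i^*+z_i|\le\gamma\tilde\mu\|\mathbf e\|_1\le\theta$, and $x_i^{(k+1)}=0$.
- If $i\in\mathbb S$, then $\mathbf e$ has at most $s-1$ nonzero entries besides $e_i$. Since $\eta_\theta$ moves a number by at most $\theta$,

$$|x_i^{(k+1)}-x_i^*|\le|z_i|+\theta\le|1-\gamma|r+\gamma\tilde\mu(s-1)r+\gamma\tilde\mu sr=r^{(k+1)}.$$

This proves (5), and (6) follows from $|\mathbb S|\le s$. Finally, with $\kappa=(2s-1)\tilde\mu$, the hypotheses read $\kappa<1$ and $0<\gamma<2/(1+\kappa)$, so

$$\rho^{(k)}=\max\{1-\gamma(1-\kappa),\ \gamma(1+\kappa)-1\}<1.\qquad\square$$

### A.2 Sharpness

*Proof of Proposition 1.* The columns of $\mathbf D$ sum to zero and have pairwise inner products $-1/N$. For any feasible $\mathbf W$, the $N$ off-diagonal entries in a row of $\mathbf W^T\mathbf D$ therefore sum to $-1$. Thus $\tilde\mu\ge1/N$, and $\mathbf W=\mathbf D$ attains this value.

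We show by induction that $\mathbf x^{(k)}-\mathbf x^*=-r^{(k)}\mathbf 1_{\mathbb S}$, which is clear for $k=0$. If it holds at layer $k$, then (9) forces $\theta=\gamma\tilde\mu sr$. For $i\in\mathbb S$, we have $z_i=-(1-\gamma)r-\gamma\tilde\mu(s-1)r$, and so

$$x_i^*+z_i-\theta=B-r^{(k+1)}>0.$$

Hence $x_i^{(k+1)}=B-r^{(k+1)}$. The entries outside $\mathbb S$ vanish by Theorem 1. $\square$

The same dictionary shows why (3) needs the absolute value. Without it, $[\mathbf D,-\mathbf D]$ would also have coherence $1/N$, so $s=2$ would be admissible for $N\ge4$. But this dictionary maps a nonzero $2$-sparse signal to $\mathbf b=\mathbf 0$, and then every output of (2) is zero.

## B Proof of Theorem 2

*Proof of Theorem 2.* We may assume $\epsilon^2\le1/s$, since otherwise the probability bound is vacuous. Condition on $\mathbb S$. By Definition 2, all outputs are supported in $\mathbb S$, so we restrict every vector to $\mathbb S$. Put

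$$\mathbf e^{(j)}=\mathbf x^{(j)}-\mathbf x^*,\qquad \mathbf A_j=\mathbf I-(\mathbf W^{(j)}_{:,\mathbb S})^T\mathbf D_{:,\mathbb S}.$$

Whenever $\mathbf x^{(j+1)}$ has no zero entry, (2) reads

$$\mathbf e^{(j+1)}=\mathbf A_j\mathbf e^{(j)}-\theta^{(j)}\operatorname{sign}(\mathbf x^{(j+1)}).\tag{10}$$

Let $F$ be the event that (7) fails, and let $G$ be the event that $\min_i|x_i^*|<\epsilon\|\mathbf x^*\|_2$.

**Step 1: The last zero entry.** On $F\setminus G$ we have $\|\mathbf e^{(k)}\|_2<\min_i|x_i^*|$. Thus $\mathbf x^{(k)}$ has no zero entry, and $\operatorname{sign}(\mathbf x^{(k)})=\operatorname{sign}(\mathbf x^*)$. Since $\mathbf x^{(0)}=\mathbf 0$, there is a least $m\in\{1,\dots,k\}$ such that $x_i^{(k-m)}=0$ for some $i$.

The last $m$ layers obey (10), and the $\mathbf A_j$ are invertible. Therefore

$$\mathbf e^{(k)}=\mathbf A_{k-1}\cdots\mathbf A_{k-m}\big(\mathbf e^{(k-m)}-\mathbf v\big),$$

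where $\mathbf v$ depends only on $m$ and the sign vectors of $\mathbf x^{(k-m+1)},\dots,\mathbf x^{(k)}$. Now $e_i^{(k-m)}=-x_i^*$, $\|\mathbf x^*\|_2\le\sqrt sB$, and $\exp(-\bar ck)\le\exp(-\bar cm)=\bar\sigma^m3^{-sm}$. Hence

$$|x_i^*+v_i|\le\bar\sigma^{-m}\|\mathbf e^{(k)}\|_2<\epsilon\sqrt s\,B\,3^{-sm}.\tag{11}$$

**Step 2: Counting signs.** Fix $m$ and $i$, and condition on all entries of $\mathbf x^*$ except $x_i^*$. The last sign vector equals $\operatorname{sign}(\mathbf x^*)$, so it has two possible values. Each of the other $m-1$ sign vectors has at most $2^s$. For each fixed choice, (11) confines $x_i^*$ to an interval of probability at most $\epsilon\sqrt s\,3^{-sm}$. Summing over $i$ and $m$ gives

$$P(F\setminus G)\le s\sum_{m\ge1}2\cdot2^{s(m-1)}\,\epsilon\sqrt s\,3^{-sm}=\frac{2\epsilon s^{3/2}}{3^s-2^s}\le\frac25\,\epsilon s^{3/2}.$$

**Step 3: Small entries.** Let $\mathbf y$ be $\mathbf x^*$ with its $i$-th entry removed. The inequality $|x_i^*|<\epsilon\|\mathbf x^*\|_2$ is equivalent to $|x_i^*|<\epsilon\|\mathbf y\|_2/\sqrt{1-\epsilon^2}$. Since $\mathbb E\|\mathbf y\|_2^2\le(s-1)B^2/3$, its probability is at most

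$$\frac{\epsilon\,\mathbb E\|\mathbf y\|_2}{B\sqrt{1-\epsilon^2}}\le\epsilon\sqrt{\frac{s-1}{3(1-\epsilon^2)}}\le\epsilon\sqrt{\frac s3}.$$

Thus $P(G)\le\epsilon s^{3/2}/\sqrt3$. As $2/5+1/\sqrt3<1$, we obtain $P(F)\le\epsilon s^{3/2}$. Averaging over $\mathbb S$ completes the proof. $\square$

## C Proof of Theorem 3

*Proof of Theorem 3.* Define the autocorrelation

$$R_{\mathbf d}(t)=\sum_{m=1}^M\sum_{u\in\mathbb Z^2}\mathbf d_m(u)\,\mathbf d_m(u+t),$$

and define $R_{\mathbf w}$ likewise. Both vanish outside $T=\{1-D,\dots,D-1\}^2$.

Rows $p$ and $q$ of $\mathbf D^N_{\rm conv}$ have inner product $R_{\mathbf d}(p-q)$. For $\mathbf D^N_{\rm cir}$, the inner product is the sum of $R_{\mathbf d}(t)$ over $t\equiv p-q\pmod N$. The same holds for $\mathbf w$.

Let $N\ge2D-1$, so that the points of $T$ are distinct modulo $N$. Each $t\in T$ is congruent to $p-q$ for $N^2$ pairs $(p,q)$, and equal to $p-q$ for $(N-|t_1|)(N-|t_2|)$ pairs. The identity $\|\mathbf W^T\mathbf D\|_F^2=\langle\mathbf W\mathbf W^T,\mathbf D\mathbf D^T\rangle_F$ therefore gives

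$$N^{-2}\big\|(\mathbf W^N_{\rm cir})^T\mathbf D^N_{\rm cir}\big\|_F^2=\sum_{t\in T}R_{\mathbf w}(t)R_{\mathbf d}(t),\tag{12}$$

$$N^{-2}\big\|(\mathbf W^N_{\rm conv})^T\mathbf D^N_{\rm conv}\big\|_F^2=\sum_{t\in T}\Big(1-\frac{|t_1|}N\Big)\Big(1-\frac{|t_2|}N\Big)R_{\mathbf w}(t)R_{\mathbf d}(t).\tag{13}$$

**Conclusion 1.** The right side of (12) and the constraints in (8) do not depend on $N$, so neither do the minimizers.

**Conclusion 2.** Write (12) and (13) as $\mathbf w^T\mathbf H\mathbf w$ and $\mathbf w^T\mathbf H_N\mathbf w$, with symmetric matrices. Then $\mathbf H_N=\mathbf H+O(1/N)$.

The form (12) is nonnegative. If it vanishes, then $(\mathbf W^{2D-1}_{\rm cir})^T\mathbf D^{2D-1}_{{\rm cir},m}=\mathbf 0$ for the nonsingular block, so $\mathbf w=\mathbf 0$. Thus $\mathbf H$ is positive definite, and so is $\mathbf H_N$ for large $N$.

Write the constraints as $\mathbf C\mathbf w=\mathbf 1$. The rows of $\mathbf C$ are nonzero and have disjoint supports, so they are linearly independent. For positive definite $\mathbf Q$, Lagrange multipliers give the unique constrained minimizer of $\mathbf w^T\mathbf Q\mathbf w$ as

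$$\mathbf Q^{-1}\mathbf C^T(\mathbf C\mathbf Q^{-1}\mathbf C^T)^{-1}\mathbf 1.$$

This is a smooth function of $\mathbf Q$ near $\mathbf H$, so its values at $\mathbf H_N$ and $\mathbf H$ differ by $O(1/N)$. $\square$
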